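\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sw}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Setting Fair Incentives for Many Groups:\\ The Approximation Threshold Is $g^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fairly target skill levels can be placed in polynomial time when the agents belong to many groups. In the model of Ahmadi, Beyhaghi, Blum and Naggita, each agent improves to the nearest target above its skill, provided that the distance is at most a common capacity. Let $\alpha^*$ be the largest number such that one placement gives each of the $g$ groups an $\alpha^*$ fraction of the improvement it could obtain alone. The known algorithm for computing $\alpha^*$ takes time exponential in $g$. We ask how well $\alpha^*$ can be approximated when $g$ is part of the input.

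We show that the answer is $g^{2/3}$. When at least $2g$ targets are allowed, a deterministic polynomial-time algorithm achieves an $O(g^{2/3})$-approximation. A $g^{2/3-\eps}$-approximation is NP-hard, even with unlimited targets. More precisely, our algorithm gives every group an $\Omega(\max\{1/g,(\alpha^*)^{3/2}/\sqrt g\})$ fraction of its optimum, and the exponent of $g$ in this guarantee is optimal at every polynomial scale of $\alpha^*$. The max-min objective has a different threshold: it can be approximated within $O(g)$, and a $g^{1-\eps}$-approximation is NP-hard.
\end{abstract}

\section{Introduction}

Consider an online course that offers one ladder of certificates to all of its learners. A learner works toward the next certificate above their present level if it is close enough, and otherwise makes no progress. The learners come from hundreds of schools, and the provider has promised each school a fair share of the progress its students would make under a ladder designed for them alone. For some populations no ladder is good for every school. For others a very good ladder exists, and the provider would like to find it, or one nearly as good.

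Ahmadi, Beyhaghi, Blum and Naggita~\cite{ABBN} formalize this setting as follows. There are $n$ agents on a line, divided into $g$ groups, and a designer places at most $k$ targets. An agent moves up to the first target above it if the distance is at most $\Delta$. A placement is \emph{simultaneously $\alpha$-approximately optimal} if the total improvement of each group is at least $\alpha$ times the most that $k$ targets could give that group. They prove that the best factor $\alpha^*$ of an instance is $\Omega(1/g^3)$ when $k\ge g$, and that it can be as small as $1/g$. They also compute $\alpha^*$ exactly in time $O(n^{g+2}kg\Delta^g)$, which is useful only for a few groups. We ask: \emph{when there are many groups, how close to $\alpha^*$ can a polynomial-time algorithm come?}

The difficulty is that a target just above an agent takes away nearly all of that agent's improvement. Placing targets at random makes this unlikely for any one group, but with many groups some will be unlucky. The following rough calculation indicates what can be done. Groups that sit at a single skill level can be avoided deliberately, after which each target is still free to move by about $\alpha^*$. Now take a group that is split between two distant levels in proportion $1:\alpha^*$. If targets move at random within the available room, this group gets less than an $\eta$ fraction of its optimum with probability about
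\[
\frac{\eta}{\alpha^*}\cdot\frac{\eta}{(\alpha^*)^2}.
\]
This equals $1/g$ at $\eta=(\alpha^*)^{3/2}/\sqrt g$. We prove that this value of $\eta$ is achievable, up to a constant, for arbitrary groups and within the budget. We also prove that these same two kinds of groups make the problem hard.

\textbf{Main Results.} All our algorithms are deterministic and run in time polynomial in the input size, with $g$ part of the input.
\begin{enumerate}
\item An algorithm that, for $k\ge 2g$, finds a placement with simultaneous factor $\Omega(\max\{1/g,(\alpha^*)^{3/2}/\sqrt g\})$. In particular, it is an $O(g^{2/3})$-approximation. (Section~\ref{sec:alg})
\item A matching hardness result. If $\alpha^*\ge g^{-a}$, our algorithm achieves $\Omega(g^{-b})$ with $b=\min\{1,(1+3a)/2\}$. For every $0<a<1$, achieving a smaller exponent $b$ is NP-hard. In particular, a $g^{2/3-\eps}$-approximation is NP-hard. \textbf{Items 1 and 2 together are our main result.} (Section~\ref{sec:hard})
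\item The threshold for maximizing the minimum group improvement: an $O(g)$-approximation for $k\ge g$, and NP-hardness of a $g^{1-\eps}$-approximation. (Section~\ref{sec:maxmin})
\end{enumerate}
The hardness results hold for every $k\ge g$, including unlimited targets, so they are caused by interference between targets alone. Item 1 extends to $k\ge(1+\gamma)g$ for any fixed $\gamma>0$. We do not prove it for $k=g$.

\paragraph*{Related work.}
The closest work is~\cite{ABBN}, from which we take the model, both fairness objectives, and the algorithm for a single group. Their Pareto frontier algorithm and their approximation scheme for the max-min objective are exponential in $g$, and they prove no computational hardness. Their polynomial-time $\Omega(1/g^3)$ guarantee yields an $O(g^3)$-approximation for both objectives, which is the best published ratio we know of. See also Chapter~3 of Naggita's thesis~\cite{Naggita}. The evenly spaced single-agent groups in our reduction are modeled on Example~1 of~\cite{ABBN}.

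Related models have mostly been studied for few groups. Blum et al.~\cite{BNWW} consider simultaneous approximate optimality for revealing role models, with constantly many groups. For fair portfolio design, Diana et al.~\cite{Diana} give an algorithm exponential in $g$, as well as efficient algorithms for lotteries and for groups that occupy disjoint intervals. Approximating the best simultaneous factor of an instance has been studied in load balancing, where Chakrabarty and Swamy~\cite{CS} obtain a constant ratio. For the minimum of $g$ monotone submodular functions under a budget $k$, Udwani~\cite{Udwani} obtains a constant ratio when $g=o(k/\log^3k)$. Our objectives are not monotone, and a larger budget does not remove the hardness.

We use two standard tools: rounding a vertex of a linear program, as in Lenstra, Shmoys and Tardos~\cite{LST}, and derandomization by pessimistic estimators, due to Raghavan~\cite{Raghavan}.

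\paragraph*{Organization of the Paper.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:random} analyzes randomly placed targets, and Section~\ref{sec:alg} builds the approximation algorithm from this analysis. Section~\ref{sec:hard} proves the matching hardness, and Section~\ref{sec:maxmin} treats the max-min objective. Section~\ref{sec:ext} contains extensions and an open problem. Two proofs are deferred to the appendix.

\section{Model and Preliminaries}\label{sec:model}

Agent $i\in\{1,\dots,n\}$ has a rational initial skill $p_i$. The agents are partitioned into nonempty groups $G_1,\dots,G_g$ and have a common improvement capacity $\Delta>0$. A solution is a set $\T$ of at most $k$ targets.

\textbf{Agents' behavior.} If $\T$ meets $(p_i,p_i+\Delta]$, agent $i$ \emph{aims for} the smallest target $\tau$ in this interval and improves by $\tau-p_i$. Otherwise its improvement is $0$. We write $\sw_A(\T)$ for the total improvement of a set $A$ of agents, and $\sw_\ell$ for $\sw_{G_\ell}$.

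We allow real targets. When the skills and $\Delta$ are integers, as in~\cite{ABBN}, rounding every target up to an integer lowers no agent's improvement. Our results therefore hold for integer targets too.

\textbf{Fairness objectives.} Let $\opt_\ell=\max_{|\T|\le k}\sw_\ell(\T)$. This value, and a solution attaining it, can be computed in polynomial time~\cite[Theorem~1]{ABBN}.

\begin{definition}[Simultaneous factor]
The simultaneous factor of $\T$ is $\alpha(\T)=\min_\ell \sw_\ell(\T)/\opt_\ell$. We let $\alpha^*=\max_{|\T|\le k}\alpha(\T)$.
\end{definition}

The \emph{max-min objective} is $\min_\ell\sw_\ell(\T)$. For either objective, an $r$-approximation is a solution whose value is at least $1/r$ times the optimum.

\subsection{Basic Properties of Target Sets}

From here through Section~\ref{sec:alg} we scale so that $\Delta=1$. A \emph{block} is an interval $[j,j+1)$ with $j\in\mathbb Z$.

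\begin{observation}\label{obs:basic}
\leavevmode
\begin{enumerate}
\item[(i)] If $|\T|\le k$, the agents who improve lie in at most $2k$ blocks. Indeed, those aiming for $\tau$ lie in $[\tau-1,\tau)$.
\item[(ii)] An interval $[x,x+1/2)$ contains at most $2\opt_\ell$ agents of $G_\ell$. Indeed, a single target at $x+1$ gives each of them at least $1/2$.
\item[(iii)] If some targets are deleted, an agent whose own target is kept improves exactly as before.
\end{enumerate}
\end{observation}

\begin{lemma}\label{lem:lp}
Let rational values $v_{\ell j}\ge0$ and demands $d_\ell$ be given, for $1\le\ell\le g$ and $1\le j\le m$. Suppose some $x\in[0,1]^m$ satisfies $\sum_jx_j\le h$ and $\sum_jv_{\ell j}x_j\ge d_\ell$ for all $\ell$. Then we can find in polynomial time a set $J$ with $|J|\le h+g$ and $\sum_{j\in J}v_{\ell j}\ge d_\ell$ for all $\ell$.
\end{lemma}
\begin{proof}
Minimize $\sum_jx_j$ over $[0,1]^m$ subject to the $g$ demands, and take an optimal vertex. At most $g$ of its coordinates are fractional, and at most $h$ equal $1$. Let $J$ be its support.
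\end{proof}

\section{Randomly Placed Target Levels}\label{sec:random}

In this section, we analyze placements that put one random target in each of a collection of short intervals. These placements ignore the budget, which we restore afterwards by deleting targets.

Let $1/\delta\ge2$ be an integer. A \emph{cell} is an interval $[j\delta,(j+1)\delta)$ with $j\in\mathbb Z$. Two sets of agents are \emph{separated} if no agent of one lies in the same cell as an agent of the other, or in an adjacent cell.

\begin{definition}[Scaffold]
A scaffold is a finite set of cells such that every block contains at most two of them and, for every agent $i$, one of them is contained in $(p_i,p_i+1]$. A \emph{realization} $P$ consists of one target from each cell of the scaffold. Expectations refer to choosing these targets independently and uniformly.
\end{definition}

Under any realization, every agent improves. Moreover, \emph{the agents of one block aim for at most three targets}: the at most two in that block, and the first one after it.

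\begin{definition}[Test]
Let $A$ be a nonempty set of agents and $\lambda>0$. If $\delta|A|\le4\lambda$, let $Z(A,\lambda)=1$. Otherwise, let $x=2\lambda/|A|$ and
\[
Z(A,\lambda)=\frac{2}{|A|}\sum_{i\in A}\bigl|P\cap(p_i,p_i+x)\bigr|.
\]
We call $Z(A,\lambda)$ a test on $A$.
\end{definition}

\begin{lemma}\label{lem:test}
(i) If $Z(A,\lambda)<1$, then $\sw_A(P)\ge\lambda$. (ii) $\E Z(A,\lambda)\le\min\{1,4\lambda/(\delta|A|)\}$. (iii) Tests on pairwise separated sets depend on the targets of disjoint sets of cells, and so are mutually independent.
\end{lemma}
\begin{proof}
All three claims are immediate for constant tests, so assume $\delta|A|>4\lambda$. If $Z(A,\lambda)<1$, more than half of the agents $i\in A$ have no target in $(p_i,p_i+x)$. Each of them has a target within reach and so improves by at least $x$. This proves (i).

Since cells are disjoint, an interval of length $x$ contains at most $x/\delta$ targets in expectation. Hence $\E Z(A,\lambda)\le2x/\delta=4\lambda/(\delta|A|)<1$, proving (ii). Finally, $x<\delta$, so $(p_i,p_i+x)$ meets only the cell of agent $i$ and the next cell. This proves (iii).
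\end{proof}

An \emph{estimator} is an explicitly given nonnegative linear combination of products of tests, where the tests within each product are on pairwise separated sets.

\begin{lemma}\label{lem:derand}
Given a scaffold and an estimator $\Phi$ with rational parameters, we can find a realization with $\Phi\le\E\Phi$ in deterministic polynomial time.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

The next lemma shows that agents spread over many blocks can usually obtain a small total improvement from correspondingly few blocks.

\begin{lemma}\label{lem:few}
Let $A$ be a nonempty set of agents lying in at most $2k$ blocks, let $\lambda>0$, and put $\rho=64\lambda/(\delta|A|)$. We can construct in polynomial time an estimator $W(A,\lambda)$, using only tests on subsets of $A$, such that:
(i) $\E W(A,\lambda)\le\rho$; and
(ii) if $W(A,\lambda)<1$, there is a set of at most $\lceil\rho k\rceil$ blocks in which the agents of $A$ improve by at least $\lambda$ in total.
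\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

This gives the baseline solution that our algorithm uses when $\alpha^*$ is small. Its order $1/g$ matches Example~1 of~\cite{ABBN}. We make no attempt to optimize constants.

\begin{lemma}\label{lem:base}
For $k\ge g$, we can find a solution with $\alpha(\T)\ge1/(768g)$ in polynomial time.
\end{lemma}
\begin{proof}
Take $\delta=1/2$. The cells of all blocks that contain an agent, or directly follow such a block, form a scaffold. Let $A_\ell$ be the agents of $G_\ell$ who improve under an optimal solution for $G_\ell$. They lie in at most $2k$ blocks, and $|A_\ell|\ge\opt_\ell$. Put $\lambda_\ell=|A_\ell|/(256g)$, so that $\rho=1/(2g)$ in Lemma~\ref{lem:few}. By Lemma~\ref{lem:derand}, we find a realization $P$ with $\sum_\ell W(A_\ell,\lambda_\ell)\le1/2$.

Under $P$, group $\ell$ gains at least $\lambda_\ell$ from at most $\lceil k/(2g)\rceil\le\lfloor k/g\rfloor$ blocks, and hence from at most $3\lfloor k/g\rfloor$ targets. For each group, keep the $\lfloor k/g\rfloor$ targets from which it gains most (all targets, if there are fewer). This keeps at most $k$ targets. By Observation~\ref{obs:basic}(iii), group $\ell$ retains at least $\lambda_\ell/3$.
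\end{proof}

\section{Approximating the Best Simultaneous Factor}\label{sec:alg}

In this section, we show how to do better than the baseline when the instance admits a fairer solution.

\begin{theorem}\label{thm:alg}
For $k\ge2g$, Algorithm~\ref{alg:main} runs in deterministic polynomial time and outputs a solution $\T$ with
\[
\alpha(\T)\ge2^{-20}\max\left\{\frac1g,\ \frac{(\alpha^*)^{3/2}}{\sqrt g}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:alg}
For $k\ge2g$, Algorithm~\ref{alg:main} is an $O(g^{2/3})$-approximation for the simultaneous factor.
\end{corollary}

The algorithm guesses $\alpha^*$ within a factor of two and then proceeds in four steps.

\begin{algo}\label{alg:main}
For each $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge g^{-1/3}$, set $\delta=\alpha/36$. Let $\eta$ be the power of two with
\[
2^{-13}\alpha^{3/2}/\sqrt g<\eta\le2^{-12}\alpha^{3/2}/\sqrt g,
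\]
let $\lambda_\ell=\eta\,\opt_\ell$, and perform the following steps, which are specified below.
\begin{enumerate}
\item \textbf{Classify the groups.} Label each group as concentrated, mixed or diffuse.
\item \textbf{Protect the concentrated groups.} Build a scaffold that stays clear of their most populated cells.
\item \textbf{Choose a realization.} Use an estimator to find one that serves all the other groups.
\item \textbf{Restore the budget.} Keep at most $k$ of its targets.
\end{enumerate}
Discard the guess $\alpha$ if a step cannot be completed. Among the resulting solutions and the solution of Lemma~\ref{lem:base}, output one with the largest simultaneous factor.
\end{algo}

In Sections~\ref{sec:s1}--\ref{sec:s4}, we fix a guess with $g^{-1/3}\le\alpha\le\alpha^*$ and a solution $\T^*$ with $\alpha(\T^*)=\alpha^*$. The solution $\T^*$ is used only in the analysis.

\subsection{Step 1: Classify the groups}\label{sec:s1}

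The \emph{home cell} of group $\ell$ is a cell containing the most agents of $G_\ell$. Let $H_\ell$ be the agents of $G_\ell$ in the home cell, and let $K_\ell$ be those in the home cell or its two neighbors. Choose $2k$ blocks containing as many agents of $G_\ell\setminus K_\ell$ as possible, and let $R_\ell$ be these agents. By Observation~\ref{obs:basic}(i), every solution $\T$ satisfies
\begin{equation}\label{eq:split}
\sw_\ell(\T)\le\sw_{K_\ell}(\T)+|R_\ell|\le3|H_\ell|+|R_\ell|.
\end{equation}
Group $\ell$ is \emph{concentrated} if $|R_\ell|\le\alpha\opt_\ell/2$. Otherwise it is \emph{diffuse} if $|H_\ell|\le\alpha\opt_\ell/12$, and \emph{mixed} if $|H_\ell|>\alpha\opt_\ell/12$.

\begin{lemma}\label{lem:types}
(i) If group $\ell$ is concentrated, then $|H_\ell|\ge\opt_\ell/6$, and some agent of $K_\ell$ improves by at least $9\delta$ under $\T^*$. (ii) If group $\ell$ is mixed, then $|H_\ell||R_\ell|\ge\alpha\opt_\ell^2/24$.
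\end{lemma}
\begin{proof}
By~\eqref{eq:split}, $\opt_\ell\le3|H_\ell|+|R_\ell|$. Hence $|H_\ell|\ge\opt_\ell/6$ or $|R_\ell|>\opt_\ell/2$. For a mixed group, either alternative gives (ii). For a concentrated group, the first alternative must hold. In that case~\eqref{eq:split} also gives $\sw_{K_\ell}(\T^*)\ge\alpha\opt_\ell/2$. Since $3\delta\le1/2$, Observation~\ref{obs:basic}(ii) gives $|K_\ell|\le2\opt_\ell$. So some agent of $K_\ell$ improves by at least $\alpha/4=9\delta$.
\end{proof}

\subsection{Step 2: Protect the concentrated groups}

For each concentrated group, \emph{ban} its home cell and the next cell to the right. From each block that contains an agent or directly follows such a block, select the first and the last unbanned cell. There may be many more concentrated groups than cells in a block. The next lemma shows that the existence of $\T^*$ still leaves enough room.

\begin{lemma}\label{lem:scaffold}
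The selected cells form a scaffold. For every realization $P$ and every concentrated group $\ell$, we have $\sw_{H_\ell}(P)\ge\lambda_\ell$.
\end{lemma}
\begin{proof}
First we extend $\T^*$ to an infinite set $U$. For each $\tau\in\T^*$, add those of the points $\tau-1,\tau-2,\dots$ that lie above the preceding target of $\T^*$, or all of them if there is no preceding target. For the largest $\tau\in\T^*$, also add $\tau+1,\tau+2,\dots$. Then $U$ meets every interval $(y,y+1]$. If an agent at position $w$ aims for $\tau$ under $\T^*$, then $U\cap(w,\tau)=\emptyset$, because $\tau-1\le w$.

We claim that for $u\in U$, the interval $F_u=[u-6\delta,u-2\delta]$ meets no banned cell. Consider a concentrated group $\ell$, and let $w$ be the position of the agent given by Lemma~\ref{lem:types}(i). This agent is in $K_\ell$, so the two cells banned for group $\ell$ lie in $(w-2\delta,w+3\delta)$. Also, either $u\le w$ or $u\ge w+9\delta$. In both cases $F_u$ misses $(w-2\delta,w+3\delta)$, which proves the claim.

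Given an agent $i$, choose $u\in U$ such that the midpoint $u-4\delta$ of $F_u$ lies in $(p_i,p_i+1]$. Since $4\delta\le1$, one of the two halves of $F_u$ is contained in $(p_i,p_i+1]$. This half has length $2\delta$, so it contains a whole cell $C$, which is unbanned. If $C$ is in the block of agent $i$, then the last unbanned cell of that block is also contained in $(p_i,p_i+1]$. Otherwise $C$ is in the following block, whose first unbanned cell is then contained in $(p_i,p_i+1]$. So the selected cells form a scaffold.

Finally, if group $\ell$ is concentrated, its two banned cells contain no target. Each agent of $H_\ell$ therefore improves by at least $\delta$, and $\sw_{H_\ell}(P)\ge\alpha\opt_\ell/216\ge\lambda_\ell$.
\end{proof}

\subsection{Step 3: Choose a realization}

A diffuse group may need many targets, so the diffuse groups have to share them. Apply Lemma~\ref{lem:lp} to the nonempty blocks, where $v_{\ell j}$ is the number of agents of $G_\ell$ in block $j$ and $d_\ell=\alpha\opt_\ell$. The at most $2k$ blocks in which agents improve under $\T^*$ meet these demands. We thus obtain a set $J$ of at most $2k+g$ blocks that contains at least $\alpha\opt_\ell$ agents of every group $\ell$.

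Let group $\ell$ be diffuse, and put $m=\alpha\opt_\ell/12$. Either the even-numbered or the odd-numbered cells of the blocks in $J$ hold at least $6m$ agents of $G_\ell$, and each cell holds at most $m$. Using cells of that parity, fill two sets with agents of $G_\ell$, one whole cell at a time, stopping each set as soon as it has at least $m$ agents. Each has fewer than $2m$ agents, so more than $2m$ remain for a third set. This gives pairwise separated sets $D_\ell^1,D_\ell^2,D_\ell^3\subseteq G_\ell$ within $J$, each of size at least $m$.

A mixed group will be served at its home cell if possible, and otherwise through $R_\ell$. The second option may use many targets, so the estimator charges for them. For a mixed group put $\rho_\ell=64\lambda_\ell/(\delta|R_\ell|)$, and define
\[
\Phi=\sum_{\ell\text{ diffuse}}\ \prod_{j=1}^3Z(D_\ell^j,\lambda_\ell)\ +\sum_{\ell\text{ mixed}}Z(H_\ell,\lambda_\ell)\bigl(W(R_\ell,\lambda_\ell)+\rho_\ell\bigr).
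\]
This is an estimator because $H_\ell$ and $R_\ell$ are separated. Step 3 computes a realization $P$ with $\Phi\le\E\Phi$, using Lemma~\ref{lem:derand}.

\begin{lemma}\label{lem:phi}
$\E\Phi<1$.
\end{lemma}
\begin{proof}
We show that the term of each group has expectation less than $1/g$. For a diffuse group, Lemma~\ref{lem:test}(ii) and $\alpha g\ge g^{2/3}$ give
\[
\E Z(D_\ell^j,\lambda_\ell)\le\frac{4\cdot36\cdot12\,\eta}{\alpha^2}\le\frac{1728}{4096}\cdot\frac1{\sqrt{\alpha g}}<g^{-1/3}.
\]
The three tests are independent, so their product has expectation less than $1/g$. For a mixed group, independence and Lemmas~\ref{lem:test}, \ref{lem:few} and~\ref{lem:types}(ii) bound the expectation by
\[
\frac{4\lambda_\ell}{\delta|H_\ell|}\cdot2\rho_\ell
=\frac{512\,\lambda_\ell^2}{\delta^2|H_\ell||R_\ell|}
\le512\cdot24\cdot36^2\,\frac{\eta^2}{\alpha^3}
<2^{24}\,\frac{\eta^2}{\alpha^3}\le\frac1g.\qedhere
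\]
\end{proof}

\begin{lemma}\label{lem:blocks}
There is a set of at most $3k+2g$ blocks in which, under $P$, the agents of every group $\ell$ improve by at least $\lambda_\ell$ in total.
\end{lemma}
\begin{proof}
We have $\Phi<1$, and all terms of $\Phi$ are nonnegative. For a diffuse group, one of its three tests is therefore less than $1$, so the group gains at least $\lambda_\ell$ within $J$. A concentrated group gains at least $\lambda_\ell$ in the block of its home cell, by Lemma~\ref{lem:scaffold}. So does a mixed group with $Z(H_\ell,\lambda_\ell)<1$, by Lemma~\ref{lem:test}(i).

Let $L$ be the set of mixed groups with $Z(H_\ell,\lambda_\ell)\ge1$. Then
\[
\sum_{\ell\in L}\bigl(W(R_\ell,\lambda_\ell)+\rho_\ell\bigr)<1.
\]
By Lemma~\ref{lem:few}, each $\ell\in L$ gains at least $\lambda_\ell$ from at most $1+\rho_\ell k$ blocks. In total we have used at most $|J|+g+k\sum_{\ell\in L}\rho_\ell\le3k+2g$ blocks.
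\end{proof}

\subsection{Step 4: Restore the budget}\label{sec:s4}

For $\tau\in P$, let $v_{\ell\tau}$ be the total improvement of the agents of $G_\ell$ who aim for $\tau$ under $P$. Apply Lemma~\ref{lem:lp} to these values with demands $\lambda_\ell/24$, and let $\T\subseteq P$ be the result.

\begin{lemma}\label{lem:round}
$|\T|\le k$ and $\alpha(\T)\ge2^{-18}\alpha^{3/2}/\sqrt g$.
\end{lemma}
\begin{proof}
Since $k\ge2g$, Lemma~\ref{lem:blocks} gives at most $4k$ blocks, and their agents aim for at most $12k$ targets. Setting $x_\tau=1/24$ on these targets and $x_\tau=0$ elsewhere meets the demands with $\sum_\tau x_\tau\le k/2$. Hence $|\T|\le k/2+g\le k$. By Observation~\ref{obs:basic}(iii), $\sw_\ell(\T)\ge\sum_{\tau\in\T}v_{\ell\tau}\ge\lambda_\ell/24$. So $\alpha(\T)\ge\eta/24\ge2^{-18}\alpha^{3/2}/\sqrt g$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
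There are $O(1+\log g)$ guesses, and each step takes polynomial time. If $\alpha^*\ge2g^{-1/3}$, one of the guesses lies in $(\alpha^*/2,\alpha^*]$, and Lemma~\ref{lem:round} gives a factor of at least $2^{-20}(\alpha^*)^{3/2}/\sqrt g$. In this case $(\alpha^*)^{3/2}/\sqrt g$ is the larger term of the maximum. If $\alpha^*<2g^{-1/3}$, the maximum is at most $3/g$, and Lemma~\ref{lem:base} suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
The maximum in Theorem~\ref{thm:alg} is at least the weighted geometric mean $(1/g)^{1/3}\bigl((\alpha^*)^{3/2}/\sqrt g\bigr)^{2/3}=\alpha^*/g^{2/3}$.
\end{proof}

\section{Hardness of Simultaneous Approximate Optimality}\label{sec:hard}

In this section, we show that the exponents in Theorem~\ref{thm:alg} are optimal unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix constants $0<a<b<\min\{1,(1+3a)/2\}$. It is NP-hard to distinguish instances with $\alpha^*\ge g^{-a}$ from instances with $\alpha^*<g^{-b}$. This holds for any budget $k\ge g$, even if the skills and the capacity are polynomially bounded integers and each group occupies at most two skill levels.
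\end{theorem}

\begin{corollary}\label{cor:hard}
For every $0<\eps<2/3$, it is NP-hard to approximate the simultaneous factor within $g^{2/3-\eps}$.
\end{corollary}

We reduce from graph $3$-colorability, which is NP-complete~\cite{GJS}. Single-agent groups force every vertex to have a target in one of three short windows, and the window determines its color. Groups with two skill levels then prevent adjacent vertices from using the same window.

\subsection{The construction}

Let $(V,E)$ be a graph with $V=\{1,\dots,N\}$, $N\ge6$ and $E\ne\emptyset$. Let $B\ge2$ be an integer, and let $M$ be a positive multiple of $B^2$. We use capacity $\Delta=3$. The position $10u+x$ is called \emph{offset $x$ of vertex $u$}. The colors are $1,2,3$, and $I_c=[c-1/B,c)$. There are two kinds of groups.
\begin{itemize}
\item \textbf{Guards.} For each vertex $u$ and each multiple $x$ of $1/M$ in $[0,3)\setminus(I_1\cup I_2\cup I_3)$, there is a group with one agent, at offset $x$ of $u$.
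\item \textbf{Edge groups.} Consider an edge $uv$ with $u<v$ and a color $c$. For each multiple $x$ of $1/M$ in $I_c$ and each multiple $y$ of $B/M$ in $I_c$, there is a group with $B$ agents at offset $x$ of $u$ and one agent at offset $y$ of $v$.
\end{itemize}
The endpoints of each $I_c$ are multiples of $B/M$. The number of groups is therefore
\begin{equation}\label{eq:g}
g=3NM(1-1/B)+3|E|M^2/B^3\ \ge\ 2N.
\end{equation}
For $k\ge g$, a guard has optimum $3$ and an edge group has optimum $3(B+1)$.

\begin{lemma}\label{lem:yes}
If the graph is $3$-colorable, then $\alpha^*\ge1/(6B)$.
\end{lemma}
\begin{proof}
Fix a proper coloring. For each vertex $u$ of color $c$, place targets at offsets $c$ and $c+3$ of $u$. This uses $2N\le k$ targets. An agent at offset $x\in[0,3)$ of $u$ improves by $c-x$ if $x<c$, and by $c+3-x$ otherwise. In particular,
\begin{equation}\label{eq:yes}
\text{the agent improves by $c-x$ if $x\in[c-1,c)$, and by at least $1$ otherwise.}
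\end{equation}
No guard lies in $I_c$, so every guard improves by at least $1/B$. For an edge group of color $c'$, one endpoint of the edge has a color other than $c'$. By~\eqref{eq:yes}, the group gains at least $1$ there. Since $3(B+1)\le6B$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:no}
If the graph is not $3$-colorable, then $\alpha^*\le1/M$.
\end{lemma}
\begin{proof}
Suppose $\alpha(\T)>1/M$. Note that an agent's improvement is at most its distance to any target strictly above it.

For each vertex $u$, the guard at offset $0$ improves, so there is a target at some offset $t_u\in(0,3]$ of $u$. Let $x_u$ be the largest multiple of $1/M$ strictly below $t_u$. A guard at offset $x_u$ would improve by at most $1/M$, so there is no such guard. Hence $x_u\in I_c$ for some $c$, and $t_u\in(c-1/B,c]$. Give $u$ the color $c$.

Some edge $uv$, with $u<v$, has both endpoints of the same color $c$. Let $y$ be the largest multiple of $B/M$ strictly below $t_v$. Then $y\in I_c$. The edge group for $uv$, $c$, $x_u$ and $y$ gains at most $B\cdot(1/M)+B/M=2B/M$. This is less than a $1/M$ fraction of its optimum, a contradiction.
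\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $a\le1/3$, since for larger $a$ the statement follows from the case $a=1/3$ with the same $b$. For a positive integer $s$, put
\[
t=\left\lceil\frac{3s+(s+1)/a}{2}\right\rceil,\qquad d=2t-3s.
\]
Then $t\ge3s$, $d\ge t$, and $(s+1)/a\le d<(s+1)/a+2$. As $s\to\infty$, the ratio $t/(d+3)$ tends to $(1+3a)/2>b$. Fix $s$ with $t>b(d+3)$, and use the construction with $B=N^s$ and $M=N^t$. The instance has polynomial size, and scaling by $M$ makes it integral. Since $M\le M^2/B^3=N^d$, equation~\eqref{eq:g} gives $N^d\le g\le N^{d+3}$.

If the graph is $3$-colorable, Lemma~\ref{lem:yes} gives $\alpha^*\ge N^{-(s+1)}\ge N^{-ad}\ge g^{-a}$. Otherwise, Lemma~\ref{lem:no} gives $\alpha^*\le N^{-t}<N^{-b(d+3)}\le g^{-b}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Apply Theorem~\ref{thm:hard} with $a=1/3$ and $b=1-\eps$.
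\end{proof}

\section{Maximizing Minimum Improvement}\label{sec:maxmin}

In this section, we show that the max-min objective is harder to approximate than the simultaneous factor. Under this objective, a large group is content with a small improvement per member. Guards of increasing size can therefore narrow the windows until a single group suffices for each edge and color.

\begin{theorem}\label{thm:maxmin}
For $k\ge g$, the max-min objective has a polynomial-time $O(g)$-approximation. For every $0<\eps<1$ and any budget $k\ge g$, a $g^{1-\eps}$-approximation is NP-hard.
\end{theorem}
\begin{proof}
The max-min optimum is at most $\min_\ell\opt_\ell$, so Lemma~\ref{lem:base} gives a $768g$-approximation.

For the hardness, we keep the graph, the offsets and the capacity $\Delta=3$ from Section~\ref{sec:hard}. Let $r=\lceil(3/\eps)\log_2N\rceil$ and $M=2^r$. For each vertex $u$, color $c$, and integers $1\le s\le r$ and $0\le j<M$, create a guard group of $2^s$ agents at offset
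\[
c-2^{1-s}+j\,2^{-s}/M
\]
of $u$. For each edge $uv$ and color $c$, create a group with two agents, at offset $c-1/M$ of $u$ and of $v$. The instance has polynomial size, and $g=3NMr+3|E|\le6N^2Mr$.

If the graph is $3$-colorable, use the targets from Lemma~\ref{lem:yes}. By~\eqref{eq:yes}, each member of a guard group of size $2^s$ improves by at least $2^{-s}$, and each edge group has a member who improves by at least $1$. So the optimum is at least $1$.

Conversely, suppose every group gains more than $2/M$. Each vertex $u$ has a guard group at offset $0$, and so has a target at some offset $t_u\in(0,3]$. If $t_u\in(c-2^{1-s},c-2^{-s}]$ for some $c$ and $1\le s\le r$, then a guard group of size $2^s$ lies strictly below $t_u$ and within distance $2^{-s}/M$. That group would gain at most $1/M$. Hence $t_u\in(c-1/M,c]$ for some $c$, which we take as the color of $u$. If both endpoints of an edge had color $c$, the corresponding edge group would gain at most $2/M$. So the coloring is proper.

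Any ratio below $M/2$ therefore decides $3$-colorability. For large $N$, we have $g^{1-\eps}\le6N^2rM^{1-\eps}\le6rM/N<M/2$.
\end{proof}

\section{Extensions and Open Problems}\label{sec:ext}

This section examines the two assumptions of Theorem~\ref{thm:alg}, on the budget and on the capacities, and states the case that remains open.

\subsection{Extension 1: Fewer than $2g$ targets}

The assumption $k\ge2g$ is used only in Step 4. For $g<k<2g$, Lemma~\ref{lem:blocks} gives at most $5k$ blocks, whose agents aim for at most $15k$ targets. Replace $1/24$ in Step 4 by $(k-g)/(15k)$. The fractional solution then has size at most $k-g$, so Lemma~\ref{lem:lp} returns at most $k$ targets, and $\alpha(\T)\ge(1-g/k)\eta/15$. Thus Theorem~\ref{thm:alg} holds with an extra factor $1-g/k$. In particular, the threshold is $g^{2/3}$ whenever $k\ge(1+\gamma)g$ for a fixed $\gamma>0$.

\subsection{Extension 2: Individualized capacities}

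If agents have different capacities, it is NP-hard to distinguish $\alpha^*\ge1/3$ from $\alpha^*\le2^{-g}$, even with unlimited targets. Given a graph, let $g=N+3|E|$ and $\eps=2^{-g}$. Assign to each vertex $u$ and color $c$ the position $q_{u,c}=10u+3c$. Vertex $u$ has a group of three agents of capacity $\eps$, at $q_{u,1},q_{u,2},q_{u,3}$. Each edge $uv$ and color $c$ has a group of two agents of capacity $1$, at $q_{u,c}$ and $q_{v,c}$.

Given a proper coloring, place a target at $q_{u,c}+\eps$ if $u$ has color $c$, and at $q_{u,c}+1$ otherwise. Vertex groups get $1/3$ of their optimum, and edge groups get at least $1/2$. Conversely, if $\alpha(\T)>\eps$, each $u$ has a color $c$ with a target in $(q_{u,c},q_{u,c}+\eps]$. This coloring is proper, since otherwise some edge group would gain at most $2\eps$ out of its optimum $2$.

\subsection{Open Problem: One target per group}

For $k=g$, Corollary~\ref{cor:hard} still rules out a $g^{2/3-\eps}$-approximation, but the best ratio we can prove is the $O(g)$ of Lemma~\ref{lem:base}. At this budget, the $g$ additional targets in Lemma~\ref{lem:lp} leave no room for targets shared by the diffuse groups. We do not know whether the threshold remains $g^{2/3}$ in this case.

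\appendix
\section{Missing Proofs of Section~\ref{sec:random}}\label{app}

\subsection{Proof of Lemma~\ref{lem:derand}}

\begin{proof}
We fix the targets one cell at a time, never increasing the conditional expectation of $\Phi$. After some targets are fixed, the others remain independent and uniform. By Lemma~\ref{lem:test}(iii), the conditional expectation of each product in $\Phi$ is the product of the conditional expectations of its tests.

For a single nonconstant test, a fixed target contributes $0$ or $1$ to $|P\cap(p_i,p_i+x)|$. An unfixed cell contributes, in expectation, the length of its intersection with $(p_i,p_i+x)$ divided by $\delta$. So the conditional expectation of $\Phi$ can be computed exactly in polynomial time.

As a function of the position of the next target, this expectation is a step function. Its breakpoints are among the polynomially many numbers $p_i$ and $p_i+x$ that occur in the tests. These numbers cut the cell into open intervals, and on one of them the function is at most its average over the cell. We evaluate the function at the midpoint of each interval and choose the best one.
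\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}

\begin{proof}
Let $A'$ be the agents of $A$ in even-numbered blocks or those in odd-numbered blocks, whichever set is larger. Then $|A'|\ge|A|/2$, and the parts of $A'$ in different blocks are pairwise separated. Let $q=\lceil\rho k\rceil$. Divide the at most $2k$ blocks that meet $A'$ into at most $q$ nonempty \emph{bunches}, each with at most $\lceil2k/q\rceil$ blocks.

Consider a bunch $\beta$ with $r$ blocks, so that $r-1<2k/q\le2/\rho$. Let $A_1,\dots,A_r$ be the parts of $A'$ in these blocks, and let $w_\beta=\sum_j|A_j|/|A'|$. Define
\[
W_\beta=\prod_{j=1}^rZ(A_j,2w_\beta\lambda),\qquad W(A,\lambda)=2\sum_\beta w_\beta W_\beta.
\]

We first prove (i). Put $y_j=\delta|A_j|/(8w_\beta\lambda)$. Then $\sum_jy_j=\delta|A'|/(8\lambda)\ge4/\rho$, and
\[
\prod_{j=1}^r\max\{1,y_j\}\ \ge\ 1+\sum_{j=1}^r\max\{0,y_j-1\}\ \ge\ \sum_{j=1}^ry_j-(r-1)\ \ge\ \frac2\rho.
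\]
By Lemma~\ref{lem:test}(ii) and (iii), $\E W_\beta\le\prod_j\min\{1,1/y_j\}\le\rho/2$. Since $\sum_\beta w_\beta=1$, we get $\E W(A,\lambda)\le\rho$.

For (ii), suppose $W(A,\lambda)<1$. The bunches with $W_\beta\ge1$ then have total weight less than $1/2$. In each other bunch $\beta$, some test is less than $1$. By Lemma~\ref{lem:test}(i), the agents of $A$ in the corresponding block improve by at least $2w_\beta\lambda$. Taking one such block from each of these bunches gives at most $q$ blocks with total improvement at least $\lambda$.
\end{proof}

\end{document}
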